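# Piecewise-Stationary Multi-Objective Multi-Armed Bandit with Sparse Changes: Lower Bounds and Matching Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the Pareto regret can be in a piecewise-stationary bandit with $K$ arms and $D$ independent Bernoulli objectives. Stationary segments last at least $T/\gamma$ rounds, and each breakpoint alters at most $s$ objectives. For fixed $K$, $s\le\sqrt D$, and segments of at least $KD$ rounds, we prove that the minimax regret is $\sqrt{T/D}+\sqrt{s\gamma T}\,D^{-3/4}$ up to logarithmic factors. The lower bound holds even if the agent sees every reward in advance. We then fix the gaps and find the exact order in $\gamma$ and $T$ for every $s$. With $q=\lceil D/s\rceil$, the rate $\gamma\log(T/\gamma)$ stated by Rezaei Balef and Maghsudi is attainable if and only if $K\le q$, and it is then optimal. For $K>q$, the optimal rate is $\gamma(T/\gamma)^{1/\kappa}$ with $\kappa=\lceil K/(K-q)\rceil$.

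## I. Introduction

In a multi-armed bandit (MAB) problem, an agent repeatedly pulls one of several arms and observes only that arm's reward. In the multi-objective version (MoMAB), the reward is a vector. The Pareto regret [2] charges each pull by its distance from the Pareto front.

Rezaei Balef and Maghsudi [1] study MoMAB with independent, piecewise-stationary Bernoulli objectives. Their motivation is joint communications and sensing (JCAS). In such systems, a change often affects only some objectives. For example, a radar target may move while the communication channel stays fixed. We ask how much an agent can gain from independence and from this sparsity.

The bound stated in [1] is $O(\gamma_T\log(T/\gamma_T))$ for $\gamma_T$ breakpoints. It cannot hold without further structure: for one objective, Garivier and Moulines [3] show that two breakpoints force regret of order $\sqrt T$. Several single-objective works exploit structure across arms. In [4], the regret is logarithmic when all arms change together. In [5], each class of arms has its own change budget.

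For several objectives, the general bounds reduce Pareto regret to the regret in one objective [6], [7]. The adversarial lower bound in [6] and the lower bound in [7] duplicate one reward across coordinates, so they do not measure the benefit of independence. Such a benefit appears in [8] for stationary identification problems. In our setting, EXP3.S [9] on a random objective gives $\tilde O(\sqrt{KT(1+s\gamma/D)})$. In the other direction, repeating a stationary two-point construction whenever all objectives have been rewritten gives only $\sqrt{s\gamma T}/D$. We know of no earlier matching bounds for changes that are sparse across objectives.

Our main result shows that the correct power of $D$ is $-3/4$, strictly between these two. The lower bound uses moment matching under one-sided contamination, an idea we take from the static estimation problem of Carpentier et al. [10]. We turn it into a process that keeps the direction of dominance hidden while changing only $s$ entries at a time. Our second result determines exactly when the logarithmic rate of [1] is possible. It combines a nested version of the hidden-change argument of [3] with cycle counting from supermajority voting [12], [13].

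## II. MoMAB with Sparse Changes

There are $K\ge2$ arms and $D$ objectives. The means $\mu_i^j(t)\in[0,1]$ are fixed before play. The rewards $r_i^j(t)$ are Bernoulli with these means and are independent over $i,j,t$. In round $t$, the agent pulls $I_t$ and observes the vector $\vec r_{I_t}(t)$.

**Definition 1** (Pareto Regret [2]). The gap of arm $i$ and the regret of a policy are
$$
\Delta_{i,t}=\max_k\min_j\big(\mu_k^j(t)-\mu_i^j(t)\big),\qquad R(T)=\mathbb E\sum_{t=1}^T\Delta_{I_t,t}.
$$

**Definition 2** (Sparse Environment). An environment is *$(s,\ell)$-sparse* if every stationary segment except the last has at least $\ell$ rounds, and each breakpoint changes at most $s$ objectives. In those objectives, any number of arms may change by any amount.

We write $\gamma=T/\ell$, which bounds the number of breakpoints. The agent knows $K,D,T,s,\ell$. Let $R^*$ be the minimax regret over $(s,\ell)$-sparse environments, and put
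$$
\Psi=\sqrt{\frac TD}+\frac{\sqrt{s\gamma T}}{D^{3/4}}.
$$

### A. Lower Bound

**Theorem 1** (Lower Bound for Sparse Changes). *There is a universal constant $c>0$ such that, for $1\le s\le\sqrt D$ and $1\le\ell\le T$,*
$$
R^*\ge\frac{c\,\Psi}{\log^4(2D)}.
$$
*This holds even if the agent is shown the rewards of all arms in all rounds before play.*

The exponent has a simple explanation. In $L$ rounds, the agent cannot locate a change of size $L^{-1/2}$ in one objective. About $\sqrt D$ such changes can conceal an advantage of $(DL)^{-1/2}$ in all the others. The environment needs $L\approx\ell\sqrt D/s$ rounds to make these changes, which suggests regret $T/\sqrt{DL}$.

The difficulty is that Pareto regret vanishes as soon as the pulled arm wins in one objective. The concealing changes must therefore favor the better arm for a constant fraction of the time, without revealing which arm that is. Appendix B constructs such a process.

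### B. Staleness UCB Policy

Set
$$
W=\min\{T,\lceil\sqrt D/s\rceil\ell\},\quad \Lambda=4\log(2KDT),\quad \lambda=6\sqrt{\frac{\Lambda}{KDW}},\quad \beta_n=\sqrt{\frac{\Lambda}{n+1}}.
$$
Algorithm 1 selects a separate window for each arm and objective by Lepski's rule [11]. Its bonus is the largest recent average spacing between pulls. A related multi-scale notion of recency is used to schedule arms in [5].

**Algorithm 1: Staleness UCB**

Discard all data every $W$ rounds, and count $t$ from the last restart.

1. If $t\le K$, pull arm $t$. Otherwise, perform steps 2–4.
2. For each arm $i$, let $t_1<\dots<t_N$ be its past pull times, and let $t_0=0$. Set
$$H_i(t)=\max_{0\le n\le N}\frac{t-t_{N-n}}{n+1}.$$
3. For each arm $i$ and objective $j$, let $\bar r_n$ be the mean of the last $n$ observations, with $\bar r_0=1/2$. Set $\hat\mu_i^j=\bar r_n$ for the largest $n\le N$ such that $|\bar r_n-\bar r_{n'}|\le2\beta_{n'}$ for all $n'\le n$.
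4. Pull an arm maximizing $\frac1D\sum_j\hat\mu_i^j+\lambda H_i(t)$.

**Theorem 2** (Regret Bound of Staleness UCB). *There is a universal constant $C$ such that, for $1\le s\le\sqrt D$ and $KD\le\ell\le T$, Algorithm 1 satisfies*
$$
R(T)\le C\sqrt K\,\Psi\log^{3/2}T
$$
*in every $(s,\ell)$-sparse environment.*

**Corollary 1** (One Objective per Breakpoint). *Fix $K$, and let $s=1$ and $KD\le\ell\le T$. Up to logarithmic factors, $R^*$ equals the stationary rate $\sqrt{T/D}$ when $\gamma\le\sqrt D$, and equals $\sqrt{\gamma T}\,D^{-3/4}$ when $\gamma\ge\sqrt D$.*

Sparsity is essential for this gain. For $s=D$ and $\gamma\ge3$, Appendix D gives a lower bound of order $\sqrt{\gamma T}$ whose constant depends only on $K$.

## III. Separated Environments

We now keep the gaps and the change sizes bounded away from zero, as is usual for change-detection policies.

**Definition 3** (Separated Environment). An environment is *$\delta$-separated* if, in every round and objective, any two arms differ by at least $\delta$, and every mean that changes moves by at least $\delta$.

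Let $R^*_\delta$ be the minimax regret over $\delta$-separated, $(s,\ell)$-sparse environments. Put $q=\lceil D/s\rceil$. If $K>q$, put $\kappa=\lceil K/(K-q)\rceil$.

**Theorem 3** (Exact Order for Fixed Gaps). *Let $1\le s\le D$, $0<\delta\le1/(K+2)$, $\ell\ge2$, and $T\ge3q\ell$. With constants depending only on $K,D,\delta$,*
$$
R_\delta^*=\begin{cases}\Theta\big(\gamma\log(T/\gamma)\big),&K\le q,\\[2pt] \Theta\big(\gamma\,(T/\gamma)^{1/\kappa}\big),&K>q.\end{cases}
$$

In particular, when $K>q$, no policy achieves either logarithmic bound in Corollary 1 of [1]. This remains true with constant gaps, constant change sizes, and segments of length proportional to $T$.

The policy for the upper bound arranges the arms in layers.

**Definition 4** (Layers). In a mean matrix, arm $k$ *threatens* arm $a\ne k$ if $\mu_k^j>\mu_a^j$ for all but at most $s$ objectives. Let $\mathcal L_1$ contain the arms with positive gap. Let $\mathcal L_{r+1}$ consist of $\mathcal L_r$ and all arms threatened by a member of $\mathcal L_r$.

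Let $n_0=\lceil32\delta^{-2}\log(8D)\rceil$, and let $\bar u\ge0$ be the least integer with $2^{\bar u}\ge\log_2\ell$. All distances below are in the maximum norm.

- A *scan* pulls each arm $2^{\bar u}n_0$ times and returns the empirical mean matrix.
- A *probe* of arm $i$ against a matrix $\hat\mu$ has stages $u=0,\dots,\bar u$. Stage $u$ takes $2^un_0$ fresh samples and ends the probe if their mean is within $\delta/2$ of $\hat\mu_i$. If no stage does so, the probe raises an alarm.

**Algorithm 2: Layered Monitoring**

Restart every $\ell$ rounds.

1. Perform two scans, and call the first result $\hat\mu$. Raise an alarm if the results differ by more than $\delta/4$.
2. Compute the layers of $\hat\mu$. Until an alarm, perform sweeps $z=1,2,\dots$ as follows.
   - If $K\le q$, probe every arm outside $\bigcup_r\mathcal L_r$.
   - If $K>q$, let $b=\lceil\ell^{1/\kappa}\rceil$ and $v(a)=\min(\{\kappa\}\cup\{r:a\in\mathcal L_r\})$. Probe every arm $a$ for which $b^{\kappa-v(a)}$ divides $z$.
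3. After an alarm, scan once more. Until the restart, pull the arm that this scan ranks first in objective 1.

**Toy Example.** Consider a JCAS system with two objectives that change one at a time. The optimal regret per $\ell$ rounds is of order $\log\ell$ with two waveforms, $\ell^{1/3}$ with three, and $\ell^{1/2}$ with four or more. For three waveforms, take
$$
\vec\mu_1=(0.4,0.2),\qquad\vec\mu_2=(0.6,0.4),\qquad\vec\mu_3=(0.2,0.6).
$$
Arm 1 is dominated and threatens arm 3, which in turn threatens arm 2. Although arm 3 is Pareto optimal, monitoring it becomes costly if arm 1 improves unnoticed. Algorithm 2 pulls arms 1, 3, and 2 on the order of $\ell^{1/3}$, $\ell^{2/3}$, and $\ell$ times, respectively.

## IV. Conclusions

We found the minimax dependence of Pareto regret on the number of independent objectives under sparse changes, up to logarithmic factors. We also found the exact condition for logarithmic regret with fixed gaps, and the optimal order when it fails. Theorems 1 and 2 leave a factor $\sqrt K$ open and do not cover $s>\sqrt D$. Both policies use $s$ and $\ell$, and the cost of not knowing them remains to be determined.

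## Appendix

### A. Inequalities for Mixtures

We write $\mathrm{TV}$ for total variation distance. Suppose that $P=\bigotimes_aP_a$ and $Q=\bigotimes_aQ_a$, and that both $\sum_a\chi^2(P_a\|V_a)$ and $\sum_a\chi^2(Q_a\|V_a)$ are at most $\alpha$ for some laws $V_a$. Then $\mathrm{KL}\le\chi^2$, Pinsker's inequality, and the triangle inequality give
$$
\mathrm{TV}(P,Q)\le\sqrt{2\alpha}.\tag{1}
$$

For a random vector $x\in[-1,1]^n$, let $\mathcal M(x)$ be the law of $y\in\{-1,1\}^n$ whose entries, given $x$, are independent with means $x_a$.

**Lemma 1** (Bernoulli Mixtures). *Let $n\rho^2\le1/5$. Let $x\in[-\rho,\rho]^n$ and $\xi,\xi'\in[-\rho,\rho]$ be random.*

*(a) $\chi^2(\mathcal M(x)\|\mathcal M(\mathbb Ex))\le(5n\rho^2)^2$.*

*(b) $\chi^2(\mathcal M(\xi\mathbf 1)\|\mathcal M(0))\le2n(\mathbb E|\xi|)^2$.*

*(c) If $\xi,\xi'$ share their first $m$ moments, then $\mathrm{TV}(\mathcal M(\xi\mathbf 1),\mathcal M(\xi'\mathbf 1))\le2^{-m}$.*

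*Proof.* For deterministic $z\in(-1,1)^n$, the density of $\mathcal M(x)$ with respect to $\mathcal M(z)$ is
$$
\mathbb E_x\prod_a\Big(1+\frac{(x_a-z_a)(y_a-z_a)}{1-z_a^2}\Big).
$$
The functions $\prod_{a\in S}(y_a-z_a)/\sqrt{1-z_a^2}$ are orthonormal under $\mathcal M(z)$. The coefficients of the density in this basis are
$$
c_S=\mathbb E\prod_{a\in S}\frac{x_a-z_a}{\sqrt{1-z_a^2}},
$$
so $\chi^2=\sum_{S\ne\emptyset}c_S^2$.

In (a), the singleton coefficients vanish and $c_S^2\le(5\rho^2)^{|S|}$. Hence $\chi^2\le\sum_{r\ge2}(5n\rho^2)^r/r!\le(5n\rho^2)^2$.

In (b), $|c_S|\le\rho^{|S|-1}\mathbb E|\xi|$. Hence $\chi^2\le n(\mathbb E|\xi|)^2\sum_{r\ge0}5^{-r}$.

In (c), take $z=0$. The coefficients agree for $|S|\le m$ and otherwise differ by at most $2\rho^{|S|}$. By Cauchy–Schwarz, $\mathrm{TV}\le(\sum_{r>m}5^{-r})^{1/2}\le2^{-m}$. ∎

The next lemma is an explicit version of the kind of moment matching used in [10].

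**Lemma 2** (One-Sided Moment Matching). *Let $m\ge1$, $0<\eta\le1/4$, $\epsilon>0$, and $\rho=3m^2\epsilon/\eta$. There are random variables $\xi_{+1}\in[\epsilon,\rho]$ and $\xi_{-1}\in[-\epsilon,\rho]$ with the same first $m$ moments such that*
$$
\mathbb P(\xi_\sigma\ne\sigma\epsilon)\le4\eta\quad(\sigma=\pm1),\qquad\mathbb E\xi_{+1}\le5m\epsilon.
$$

*Proof.* For polynomials $f$ of degree at most $m$, Lagrange interpolation gives $f(-\eta)=\sum_{l=0}^mc_lf(l^2)$. Here $c_0=\prod_{l=1}^m(1+\eta/l^2)>0$, and for $l\ge1$,
$$
\frac{|c_l|}{c_0}=\frac{2\eta}{\eta+l^2}\cdot\frac{(m!)^2}{(m-l)!\,(m+l)!}\le\frac{2\eta}{l^2}.
$$
Consider the signed measure with weight $c_l$ at $l^2$ and weight $-1$ at $-\eta$. Its positive and negative parts share their moments of orders $0,\dots,m$, and their common mass is at least $c_0$. After normalization, each puts mass at most $2\eta/l^2$ at $l^2$, for $l\ge1$. These bounds sum to less than $4\eta$.

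Let $\xi_{+1}$ and $\xi_{-1}$ be the images of the two normalized parts under $y\mapsto\epsilon(1+2y/\eta)$. This map sends $0$ to $\epsilon$, $-\eta$ to $-\epsilon$, and $m^2$ to at most $\rho$. Finally,
$$
\mathbb E\xi_{+1}\le\epsilon+\sum_{l=1}^m\frac{2\eta}{l^2}\cdot\frac{2\epsilon l^2}{\eta}\le5m\epsilon.\qquad∎
$$

### B. Proof of Theorem 1

We bound the average regret over a random environment. Arm 1 has means $(1+X^j(t))/2$. Arm 2 has all means $1/2$, and any other arm has all means $0$. We code the rewards of arm 1 as $\pm1$ and call their array the *table*. The other arms carry no information.

If $X^j(t)\ge\epsilon$ for all $j$, every arm except arm 1 has gap at least $\epsilon/2$. If $X^j(t)\le-\epsilon$ for all $j$, arm 1 has gap at least $\epsilon/2$.

**Step 1: The stationary term.** Let $X\equiv\epsilon_0$ or $X\equiv-\epsilon_0$ with equal probability, where $\epsilon_0=1/(4\sqrt{DT})$. Each entry has $\chi^2$-divergence $\epsilon_0^2$ from a fair sign. By (1), the two table laws are within distance $1/2$. Every round therefore costs at least $\epsilon_0/8$, and
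$$
R^*\ge\tfrac1{32}\sqrt{T/D}.\tag{2}
$$

**Step 2: The process.** Set
$$
m=\lceil2\log_2D\rceil+10,\quad h=\lceil m/s\rceil,\quad M=\lceil\sqrt D/s\rceil,\quad G=Ms,\quad L=2Mh\ell,
$$
$$
\eta=\frac1{100\sqrt D},\qquad\rho^2=\frac1{1000m^2L},\qquad\epsilon=\frac{\eta\rho}{3m^2}.
$$
Then $\sqrt D\le G\le2\sqrt D$ and $L\le4m\ell\sqrt D/s$. If $T<L$, then $\Psi\le(1+2\sqrt m)\sqrt{T/D}$, and (2) proves the theorem. Assume $T\ge L$.

A *slot* has $\ell$ rounds, a *frame* has $h$ slots, an *epoch* has $2M$ frames, and a *period* has $3G$ epochs. Thus an epoch has $L$ rounds. Partition the objectives into $M$ batches of size at most $sG$, which is possible since $G^2\ge D$.

We first describe one period. Draw independent uniform signs $B,Z_1,\dots,Z_{3G+1}$. Given the signs, draw all $x_e^j$ independently, with $x_e^j$ distributed as $Z_e\xi_{BZ_e}$ from Lemma 2. Then:

- given any signs, $x_e^j=B\epsilon$ with probability at least $1-4\eta$;
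- if $B=Z_e=1$, then $x_e^j\ge\epsilon$ for every $j$;
- if $B=Z_e=-1$, then $x_e^j\le-\epsilon$ for every $j$.

The first $M$ frames of epoch $e$ are *idle*, and $X=x_e$ during them. In frame $M+f$, each objective $j$ in batch $f$ switches from $x_e^j$ to $x_{e+1}^j$ at the start of one of the $h$ slots. Call $j$ a *mover* if these values differ. We use two rules for choosing the slots.

- In the *ideal process*, all slots are chosen independently and uniformly.
- In the *sparse process*, the movers of each frame draw without replacement from a fresh urn containing $s$ tickets per slot. If any frame has more than $hs$ movers, an *overflow* occurs, and we instead set $X=0$ for the whole period.

Given the signs, the objectives of a batch move independently. Their expected number of movers is at most $8\eta sG\le0.16s$. A frame therefore overflows with probability at most
$$
\frac{(0.16s)^{hs}}{(hs)!}\le2^{-hs}\le2^{-m}.
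$$
There are $3GM\le12D$ non-idle frames. Hence, given any signs, an overflow has probability at most $0.012$.

**Step 3: The two processes are close.** Condition on the signs and on values $x$ without overflow. If $h=1$, the processes coincide. Otherwise, $s<m$ and $hs\le2m$.

For each non-idle frame, form the block of table entries belonging to its movers during that frame. It has $n\le hs\cdot h\ell\le mL/M$ entries. In both processes, these blocks are independent of one another and of the remaining entries. The remaining entries have the same law in both.

Under either rule, each mover's slot is uniform. Thus each block has the same mean under both rules. By Lemma 1(a), either law of the block has $\chi^2$-divergence at most $(200mM)^{-2}$ from the same product law. The sum over the $3sM^2$ blocks is at most $3s/(200m)^2<10^{-5}$.

By (1), the conditional table laws are within distance $0.005$. Including overflows, the ideal and sparse table laws are within distance $0.02$, given any signs.

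**Step 4: The direction of dominance is hidden.** Fix an epoch $e$. We compare the table of the whole period under the two conditions $B=Z_e=1$ and $B=Z_e=-1$.

In the ideal process, condition also on the switching slots and on all $Z_{e'}$ with $e'\ne e$. These have the same law under both conditions. The table now splits into independent runs, one for each $x_{e'}^j$. There are $(3G+1)D\le7D^{3/2}$ runs, each of length at most $2L$.

For $e'\ne e$, the two laws of $x_{e'}^j$ share their first $m$ moments. By Lemma 1(c), these runs together contribute at most $7D^{3/2}2^{-m}<0.007$ to the distance.

For $e'=e$, the laws are those of $\xi_{+1}$ and $-\xi_{+1}$. By Lemma 1(b), under either condition the $\chi^2$-divergences of these $D$ runs from fair signs sum to at most
$$
4DL(5m\epsilon)^2=\frac{100D\eta^2L\rho^2}{9m^2}<10^{-5}.
$$
By (1), they contribute at most $0.005$.

Let $\mathbb P_+$ and $\mathbb P_-$ denote the two conditional laws in the sparse process. By Step 3, the distance between their table marginals is at most
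$$
2(0.02)+0.007+0.005<0.06.\tag{3}
$$

**Step 5: Joining periods.** Concatenate independent copies of the sparse process and truncate at $T$. To avoid a large change between periods, we *mask* objectives by setting $X^j=0$ on a deterministic schedule.

In the last $G$ epochs of each period, mask up to $s$ more objectives at the start of every idle frame. Every period after the first begins fully masked and unmasks objectives in the same way during its first $G$ epochs. Both operations finish because $GMs\ge D$. Every change now occurs at the start of a slot and involves at most $s$ objectives. Hence every realization is $(s,\ell)$-sparse.

Masking replaces fixed table entries by fair signs, so it cannot increase the distance in (3). The other periods are independent of the one considered. Let $t$ be an idle round of an epoch $e$ in which nothing is masked. Each condition in Step 4 has probability $1/4$. Subtracting the overflow probabilities gives
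$$
\mathbb E\Delta_{I_t,t}\ge\frac\epsilon8\Big(\mathbb P_+(I_t\ne1)+\mathbb P_-(I_t=1)-0.024\Big)\ge\frac\epsilon{10}.
$$

Nothing is masked in the first $2G$ epochs of the first period or in the middle $G$ epochs of later periods. At least a third of the $\lfloor T/L\rfloor$ complete epochs are of this kind. There are thus at least $T/12$ such rounds $t$, and
$$
R^*\ge\frac{T\epsilon}{120}\ge\frac{c'T}{m^3\sqrt{DL}}\ge\frac{c'\sqrt{s\gamma T}}{2m^{7/2}D^{3/4}}
$$
for a universal $c'>0$. Together with (2), this proves the theorem. ∎

### C. Proof of Theorem 2

We use a discrete form of the Hardy–Littlewood maximal inequality.

**Lemma 3** (Total Staleness). *Let $0=t_0<t_1<\dots<t_N\le W$ and $H_n=\max_{0\le n'<n}(t_n-t_{n'})/(n-n')$. Then $\sum_{n=1}^NH_n\le W(1+\log N)$.*

*Proof.* Fix $y>0$. Take the largest $n$ with $H_n\ge y$ and an interval $(n',n]$ attaining its maximum. Repeat among the indices at most $n'$. The resulting intervals are disjoint and cover $\{n:H_n\ge y\}$. Each satisfies $n-n'\le(t_n-t_{n'})/y$, so this set has at most $W/y$ elements. The $r$th largest $H_n$ is therefore at most $W/r$. Sum over $r$. ∎

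Consider the interval between two restarts. It contains at most $s\lceil\sqrt D/s\rceil\le2\sqrt D$ pairs of a breakpoint and an objective changed there. Let $J$ be the deterministic set of objectives that change in the interval.

For every arm, starting round, and $n\ge1$, consider the arm's next $n$ pulls, if they occur before the restart. We require that their centered rewards sum to at most $n\beta_n$ in absolute value in each objective. We also require that their sum over all objectives outside $J$ be at most $\sqrt D\,n\beta_n$ in absolute value.

By independence and the Azuma–Hoeffding inequality, each requirement fails with probability at most $2e^{-\Lambda}$. There are at most $K(D+1)T^2$ requirements over the horizon. Hence all hold with probability at least $1-1/T$, and failure contributes at most $1$ to the regret. Assume that they hold.

Fix $t>K$ and an arm $i$. Let $\tau_j$ be the latest breakpoint of objective $j$ in the interval up to round $t$, or $1$ if there is none. Put $a_j(t)=t-\tau_j+1$, and let $n_j$ count the pulls of $i$ in rounds $\tau_j,\dots,t-1$. The definition of $H_i$ gives
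$$
\beta_{n_j}\le\sqrt{\Lambda H_i(t)/a_j(t)}.
$$
The window $n_j$ passes the test in step 3, so the selected window is at least as long. Thus $|\hat\mu_i^j-\mu_i^j(t)|\le3\beta_{n_j}$. For $j\notin J$, the selected window contains all $N$ observations, and the second requirement applies. Consequently,
$$
\Big|\frac1D\sum_j\big(\hat\mu_i^j-\mu_i^j(t)\big)\Big|\le w(t)\sqrt{\Lambda H_i(t)}\le\lambda H_i(t)+\frac{\Lambda w(t)^2}{4\lambda},\tag{4}
$$
where
$$
w(t)=\frac1{\sqrt{Dt}}+\frac3D\sum_{j\in J}\frac1{\sqrt{a_j(t)}}.
$$

A minimum over objectives is at most their average. By (4) and step 4,
$$
\Delta_{I_t,t}\le2\lambda H_{I_t}(t)+\frac{\Lambda w(t)^2}{2\lambda}.
$$
Applying Lemma 3 to each arm gives $\sum_tH_{I_t}(t)\le KW\Lambda$.

We have $|J|\le2\sqrt D$, and the objectives in $J$ have at most $4\sqrt D$ stationary pieces in total. On each piece, $\sum_t1/a_j(t)\le\Lambda$. Cauchy–Schwarz yields
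$$
\sum_tw(t)^2\le\frac{2\Lambda}D+\frac{18\cdot2\sqrt D\cdot4\sqrt D\,\Lambda}{D^2}=\frac{146\Lambda}D.
$$
The interval therefore costs at most
$$
K+2\lambda KW\Lambda+\frac{73\Lambda^2}{\lambda D}\le26\Lambda^{3/2}\sqrt{KW/D},
$$
where we used $W\ge KD$. There are at most $2T/W$ intervals. Finally, $T/\sqrt{DW}\le\Psi$, $\Psi\ge1$, and $\Lambda\le12\log T$. ∎

### D. Proof of Theorem 3

Greenberg's theorem [12] says that every system of $D$ rankings of $K$ arms has an unthreatened arm exactly when $K<q$. We need a refinement that counts layers.

**Lemma 4** (Number of Layers). *If $\mathcal L_r$ contains every arm, then $K>q$ and $r\ge\kappa$.*

*Proof.* Point each arm in $\mathcal L_1$ to an arm that exceeds it in every objective. Point each other arm to an arm from an earlier layer that threatens it. These pointers contain a cycle, with $p\ge1$ arms in $\mathcal L_1$ and $n\le p(r-1)$ arms outside it.

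In each objective, some step of the cycle fails to increase the mean. This step starts outside $\mathcal L_1$, and each such step accounts for at most $s$ objectives. Thus $n\ge q$ and $1\le p\le K-q$. It follows that $q\le(K-q)(r-1)$, so $r\ge K/(K-q)$. ∎

**Upper bound.** There is at most one breakpoint between two restarts of Algorithm 2. Let $\mu$ and $\mu'$ be the mean matrices before and after it. If there is none, place it after the interval and set $\mu'=\mu$. Put $b=1$ when $K\le q$. We show that the interval costs $O(b+\log\ell)$.

By Hoeffding's inequality, the mean of $2^un_0$ stationary samples has error at least $\delta/8$ with probability at most $4^{-2^u}$. Since $4^{-2^{\bar u}}\le\ell^{-2}$, at a cost of $O(1)$ we may assume that every scan lying within one segment has error below $\delta/8$.

An alarm in step 1 then comes after the breakpoint. If there is no such alarm, $\hat\mu$ is at distance less than $3\delta/8$ from a matrix $\nu$. Here $\nu=\mu$ if the first scan ends before the breakpoint. Otherwise, the second scan lies after it and $\nu=\mu'$. By separation, $\hat\mu$ and $\nu$ have the same layers. During the sweeps, the true matrix equals $\nu$ until some round and $\mu'$ afterwards.

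Call arm $i$ *changed* when its current mean differs from $\nu_i$. A stage with error below $\delta/8$ ends the probe exactly when the arm is unchanged. Given the past, a probe of an unchanged arm therefore has expected length $O(1)$ and raises an alarm with probability at most $\ell^{-2}$. A probe of a changed arm raises an alarm with probability at least $1-\sum_u4^{-2^u}>1/2$.

Alarms before the breakpoint thus cost $O(1)$ in expectation. After any other alarm, step 3 commits to an arm with zero gap. The scans and the probe straddling the breakpoint cost $O(\log\ell)$. The remaining costly pulls are of three kinds.

1. *Changed arms.* They receive at most two probes in expectation before an alarm, at total cost $O(\log\ell)$.
2. *Unchanged arms in $\mathcal L_1$.* They are never probed if $K\le q$. In both cases, Lemma 4 shows that every sweep is nonempty, so there are at most $\ell$ sweeps. If $K>q$, each such arm receives at most $\ell/b^{\kappa-1}\le b$ probes, at cost $O(b)$.
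3. *An unchanged arm $a\notin\mathcal L_1$ that is now dominated by an arm $k$.* Then $k$ is changed and threatens $a$ in $\nu$. If $K\le q$ and $a$ is probed, then $k$ is also probed in every sweep. If $K>q$, then $v(k)\ge v(a)-1$. In either case, at most $b+1$ probes of $a$ occur before each next probe of $k$. Each probe of $k$ raises an alarm with probability above $1/2$, so the expected cost is $O(b)$.

Summing over the at most $2\gamma$ intervals proves the upper bounds.

**Lower bound for $K>q$.** Put $g=1/(K+2)$ and identify the arms with $\mathbb Z_K$. Since $(K-q)\kappa\ge K$, there is a set $S$ of $K-q$ arms meeting every $\kappa$ cyclically consecutive arms. Distribute the objectives among the $q$ arms outside $S$, with at most $s$ per arm. If $a$ owns objective $j$, define the base means by
$$
\mu_{a+r}^j=rg,\qquad r=1,\dots,K.
$$
Arm $a+1$ exceeds arm $a$ by $g$ in every objective that $a$ does not own. Let $\mu^{(a)}$ be obtained by raising arm $a+1$ to $(K+1)g$ in the objectives owned by $a$. Arm $a$ has gap at least $g$ in $\mu^{(a)}$. For $a\in S$, this is just the base matrix.

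Let $d(a)$ be the least $r\ge1$ with $a+r-1\in S$. Then $d(a)\le\kappa$, and $d(a+1)=d(a)-1$ for $a\notin S$.

Split time into blocks of $3\ell$ rounds, and now put $b=\lfloor\ell^{1/\kappa}\rfloor$. In each block, take the $b^\kappa$ rounds following the first $\ell$. For $0\le r\le\kappa$, divide them into $b^r$ equal *windows of depth $r$*.

Independently for each block, choose a uniform arm $a$ and a uniform window $V$ of depth $d(a)-1$. Use the base matrix before $V$, and use $\mu^{(a)}$ from the start of $V$ to the end of the block. This environment is $(s,\ell)$-sparse and $g$-separated.

Fix the history before a block, and let $R_a$ be the expected regret in the block given $a$. Couple the policy with a *null run* that faces the base matrix throughout the block. Both runs use the same internal randomness and the same rewards wherever the means agree. Let $p_a$ be the probability that the null run pulls $a$ in a uniform window of depth $d(a)$. This is at least the probability that it pulls $a$ in a uniform one of the $b^\kappa$ rounds. Hence $\sum_ap_a\ge1$.

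If $a\in S$, or if the null run does not pull $a+1$ in $V$, the two runs agree throughout $V$. Each of the $b$ subwindows of $V$ containing a pull of $a$ then costs at least $g$. Therefore,
$$
R_a\ge gb\,p_a\quad(a\in S),\qquad R_a\ge gb\,(p_a-p_{a+1})\quad(a\notin S).
$$
Summing from $a$ to the next member of $S$ gives $gb\,p_a\le\sum_iR_i$. Some $p_a$ is at least $1/K$, so the block costs $\frac1K\sum_iR_i\ge gb/K^2$. Summing over blocks gives
$$
R_\delta^*\ge\Big\lfloor\frac\gamma3\Big\rfloor\frac{\lfloor\ell^{1/\kappa}\rfloor}{K^2(K+2)}.
$$

**Lower bound for $K\le q$.** Use the base means $\mu_i^j=ig$ for $i=1,\dots,K$, and blocks of $3q$ slots of $\ell$ rounds. Independently for each block, keep the base matrix with probability $1/2$. Otherwise, raise arm 1 to $(K+1)g$ in up to $s$ objectives after each of the first $q$ slots. Restore it in the same way after each of the next $q$ slots. Arm 1 then dominates all others during slot $q+1$. Again, the environment is $(s,\ell)$-sparse and $g$-separated.

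Fix the history before a block. Let $P_0,P_1$ be the laws of the two cases, and let $R_0,R_1$ be their regrets. Let $n$ be the expected number of pulls of arm 1 under $P_0$. Then $R_0\ge gn$. By the chain rule, $\mathrm{KL}(P_0\|P_1)\le C'n$, where $C'$ depends only on $K$ and $D$.

Let $A$ be the event that arm 1 is pulled at least $\ell/2$ times in slot $q+1$. The Bretagnolle–Huber inequality [14, Theorem 14.2] states that $P_0(A)+P_1(A^c)\ge\frac12e^{-\mathrm{KL}(P_0\|P_1)}$. Hence
$$
R_0+R_1\ge g\max\Big\{n,\frac\ell4e^{-C'n}\Big\}=\Omega(\log\ell).
$$
Summing over the $\lfloor\gamma/(3q)\rfloor$ blocks completes the proof. ∎
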